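# Associative Memory with Finite Propagation Speed: Interferences, Reactivation, Storage Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ graded-response cells placed at random in a bounded region of dimension at least two. Delays are proportional to distance, and independent random patterns are stored in fixed Hebbian connectivities. For every gain above the critical gain of one pattern, we prove that a small constant times $N$ patterns are stored as attracting states with macroscopic basins, for delays up to $e^{\kappa N}$ membrane times. From rest, a signal on a prescribed fraction of the cells reactivates the whole pattern, if the load is small enough for that fraction. The exponential range is optimal: at any small load proportional to $N$, every equilibrium is unstable once the delays exceed $e^{CN}$ membrane times. These statements hold with probability tending to one.

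## 1 Introduction

In [1], Gosselin and Lotz describe a tissue in which a signal takes a time $|Z-Z'|/c$ to pass between two points. They argue that its connectivities record collective states, that stimulating part of a state reactivates the rest, and that separately recorded states can be reactivated independently. Their argument is formal and involves one or two states. It raises the question of how many states the same tissue can hold. Each stored state scatters the signals of all the others, and at finite speed the scattered waves interfere.

Without delays, the number of states is proportional to the number $N$ of cells. This was observed by Hopfield [2], computed by Amit, Gutfreund and Sompolinsky [3], and proved at small load by Newman [4] and by Komlós and Paturi [5]. Spatially organized connectivities were studied in [6]. The proofs use a decreasing energy, or the fact that all cells respond to one common configuration. Long propagation delays remove both properties.

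For delayed networks, Marcus and Westervelt [7] showed that oscillations can appear. Ye, Michel and Wang [8] recovered convergence for short delays. Delay-independent criteria such as [9] involve the absolute values of the weights. With $P$ patterns their row sums have order $\sqrt P$, so at fixed gain these criteria allow only boundedly many patterns. The theory of [10] concerns clocked networks in which all pairs share one set of delays. In simulations of a spiking memory, widely spread delays destroy the capacity [11]. We know of no earlier proof of linear capacity with long, pair-dependent delays.

We prove that linear capacity, macroscopic basins and reactivation from a part all survive delays up to $e^{\kappa N}$ membrane times. At linear load this range is optimal up to the constant in the exponent. Both facts come from interferences. In dimension at least two, fast signals cancel over most of the tissue. Slow signals of small energy can noticeably displace only a small, fixed set of cells, and the network sends little energy into any such set. At exponentially high frequencies, however, a group of about $\sqrt N$ cells comes into phase and resonates.

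We keep the geometry of [1], but use Hopfield's graded-response dynamics, independent random patterns and frozen connectivities. Several tools are borrowed:

- the splitting of vectors into flat and sparse parts, from Kahn and Szemerédi and from Rudelson and Vershynin;
- the four-cycle bound on a norm, as used by Chung, Graham and Wilson;
- exponentially weighted small-gain estimates, from Sandberg and Zames;
- the Bohr–Jessen proof of Kronecker's theorem.

Part I gives the model and the results. Part II estimates the propagation of signals in presence of many patterns. Part III applies these estimates to attraction, reactivation and instability. The longer probabilistic computations are in two appendices.

# I. Model, background states and results

## 2 A network of cells with propagation delays

### 2.1 Individual dynamics

The positions $Z_1,\dots,Z_N\in\mathbb R^n$, $n\ge2$, are independent. Their common law $\pi$ has a bounded density and a support of diameter at most $1$. Let $r_{ij}$ be the distance from $Z_i$ to $Z_j$. The potentials satisfy

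$$\tau\dot v_i(t)=-v_i(t)+\sum_jT_{ij}f\big(v_j(t-r_{ij}/c)\big)+J_i(t),\qquad f(v)=\tanh(\gamma v),$$

where $\tau$ is the membrane time, $\gamma>0$ the gain and $J$ an external source.

The length of the delays is measured by $D=1/(c\tau)$. We take $\max(\tau,1/c)$ as the unit of time. The equation becomes

$$\varepsilon\dot v_i(t)=-v_i(t)+\sum_jT_{ij}f\big(v_j(t-\beta r_{ij})\big)+J_i(t),\tag{1}$$

with $\varepsilon=\min(1,1/D)$ and $\beta=\min(1,D)$. An *equilibrium* is a solution of $v=Tf(v)$. Equilibria do not depend on $D$.

### 2.2 Connectivity functions

Let $h:[0,1]\to[h_-,1]$ be continuous, with $h_->0$. The decreasing exponential of [1] is an example. The patterns $\xi^1,\dots,\xi^P$ have independent uniform entries $\pm1$, independent of the positions. We set

$$T_{ij}=S_{ij}\sum_{\mu=1}^P\xi_i^\mu\xi_j^\mu,\qquad S_{ij}=\frac{h(r_{ij})}N\ \ (i\ne j),\qquad S_{ii}=0.$$

For a vector, $|x|_2$ is the Euclidean norm and $|x|=|x|_2/\sqrt N$. For a matrix, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The projection on a set $B$ of cells is $1_B$. Constants $C$ depend only on $\pi,h,\gamma$, and $c_0>0$ denotes absolute constants. "With high probability" means with probability tending to one as $N\to\infty$.

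## 3 Background states

### 3.1 The network with one pattern

Let $\lambda$ be the largest eigenvalue of the operator with kernel $h(|Z-Z'|)$ on $L^2(\pi)$. Its positive eigenfunction $\phi$, normalized by $\int\phi\,d\pi=\lambda$, satisfies $h_-\le\phi\le1$. Hoeffding's inequality gives

$$\max_i\Big|\sum_jS_{ij}\phi(Z_j)-\lambda\phi(Z_i)\Big|\to0\quad\text{in probability}.\tag{2}$$

Assume $\gamma\lambda>1$, and choose $a\in(0,1]$ with $\lambda f(a)>a$. By concavity and (2), $Sf(a\phi)\ge a\phi$ with high probability. The iterates of $v\mapsto Sf(v)$ starting at $a\phi$ then increase to a vector $\bar v$ with

$$\bar v=Sf(\bar v),\qquad v_-:=ah_-\le\bar v_i\le1.$$

If $\xi^\mu$ were stored alone, $\bar v^\mu=(\xi_i^\mu\bar v_i)_i$ would be an equilibrium.

Put $g=\operatorname{diag}(f'(\bar v_i))$, so that $f'(1)\le g_i\le\gamma$. Strict concavity gives

$$q:=\max_{v_-\le v\le1}\frac{vf'(v)}{f(v)}<1.$$

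Hence $Sg\bar v\le q\bar v$, and the nonnegative matrix $Sg$ has spectral radius at most $q$. By symmetry of $S$,

$$\|g^{1/2}Sg^{1/2}\|\le q.\tag{3}$$

We fix $\sigma_0\in(0,\frac12]$ such that $q_1:=qe^{\sigma_0}/(1-\sigma_0)<1$.

### 3.2 The network with many patterns

**Theorem 1.** *Assume $\gamma\lambda>1$. There are positive constants $\alpha_0,\kappa,\delta_0,C$, depending only on $\pi,h,\gamma$, such that the following holds for fixed $\alpha\in(0,\alpha_0]$ and $P\le\alpha N$.*

*(i) Storage. With high probability, for every $\mu$ there is an equilibrium $v^\mu$ with $|v^\mu-\bar v^\mu|\le C\sqrt\alpha$. Its signs differ from $\xi^\mu$ on at most $C\alpha N$ cells.*

*(ii) Attraction. With high probability, for every $\mu$, every $D\le e^{\kappa N}$ and every continuous history with $\sup_{-1\le t\le0}|v(t)-\bar v^\mu|\le\delta_0$, the solution with $J=0$ converges to $v^\mu$, and*

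$$\int_0^\infty e^{2\sigma_0t}|v(t)-v^\mu|^2\,dt\le C.\tag{4}$$

*(iii) Reactivation. Let $\rho,J_0>0$, and let $\alpha$ be small enough in terms of $\rho,J_0$ as well. Fix $D\le e^{\kappa N}$. For each $\mu$, let $A_\mu$ be a set of at least $\rho N$ cells that depends only on the positions and on $\xi^\mu$. With high probability, for every $\mu$, the solution with $v=0$ for $t\le0$ and*

$$J_i(t)=J_0\,\xi_i^\mu\,1_{A_\mu}(i)\,1_{[0,4]}(t)$$

*converges to $v^\mu$. It satisfies (4) with a constant that also depends on $\rho,J_0$.*

In (ii), a fixed fraction of the cells may have the wrong sign. These errors may change arbitrarily fast, and may be chosen with knowledge of the patterns and the delays. By (4), recall takes a number of time units that is bounded independently of $N$ and $D$.

The threshold on the gain is sharp. If $\gamma\lambda<1$, then (2) and Lemma 3 below give $\gamma\|T\|<1$ at small load, so zero is the only equilibrium. The range of delays is also sharp.

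**Theorem 2.** *For every $\gamma>0$ there is $\alpha_1>0$ with the following property. For each $\alpha\in(0,\alpha_1]$ there is $C_\alpha$ such that, with $P=\lfloor\alpha N\rfloor$ and with high probability, every equilibrium is linearly unstable for every $D\ge e^{C_\alpha N}$.*

# II. Propagation of signals in presence of many patterns

We first treat the geometry alone, and then add the patterns. For complex $s=\sigma+ik$, define

$$S(s)_{ij}=S_{ij}e^{-sr_{ij}},\qquad T(s)_{ij}=T_{ij}e^{-sr_{ij}},\qquad K(s)=\frac{T(\beta s)}{1+\varepsilon s}.$$

The matrix $K(s)$ is the transfer function from activities to potentials in (1).

## 4 Destructive interferences

**Lemma 1.** *For every $\eta>0$ there are $k_0,\kappa>0$ such that, for large $N$ and each $s$ with $\operatorname{Re}s\ge-1$ and $|s|\ge k_0$,*

$$\mathbb P(\|S(s)\|>\eta)\le e^{-\kappa N}.$$

*Proof.* We have $\|S(s)\|^4\le Y:=\operatorname{tr}\big[(S(s)S(s)^*)^2\big]$. Put

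$$\Delta=r_{12}-r_{32}+r_{34}-r_{14},\qquad \Sigma=r_{12}+r_{32}+r_{34}+r_{14}.$$

Terms of the trace with a repeated index contribute $O(1/N)$, uniformly in $s$. Therefore

$$\mathbb EY=\mathbb E\big[h(r_{12})h(r_{32})h(r_{34})h(r_{14})\,e^{-\sigma\Sigma}e^{-ik\Delta}\big]+O(1/N).$$

The gradient of $\Delta$ in $Z_1$ is a difference of two unit vectors. It is nonzero off the line through $Z_2$ and $Z_4$. This line is a null set because $n\ge2$, so $\Delta$ has a density.

The expectation on the right is thus the Fourier transform of a function $p_\sigma\in L^1(\mathbb R)$. By dominated convergence, $p_\sigma$ is continuous in $\sigma\ge-1$ and tends to $0$ in $L^1$ as $\sigma\to\infty$. The family is relatively compact in $L^1$, so the Riemann–Lebesgue lemma holds uniformly. Hence $\mathbb EY\le\eta^4/2$ when $|s|$ and $N$ are large.

Moving one cell changes $Y$ by at most $8e^4/N$. The bounded differences inequality completes the proof. ∎

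## 5 Effect of the stored patterns

### 5.1 Two estimates for Hebbian matrices

Write $\xi_i=(\xi_i^\mu)_{\mu\le P}$. For any matrix $M$, let $M^\xi_{ij}=M_{ij}\,\xi_i\cdot\xi_j$. Call a deterministic complex $N\times N$ matrix *admissible* if its diagonal vanishes and $|M_{ij}|\le1/N$. The next two lemmas are proved in Appendix 1.

**Lemma 2.** *There is an absolute constant $C_0\ge1$ such that, for admissible $M$, fixed $x\in\mathbb C^N$ and $\max(2,P,\log N)\le p\le N$,*

$$\big(\mathbb E|M^\xi x|_2^p\big)^{1/p}\le C_0\sqrt{p/N}\,|x|_2.$$

**Lemma 3.** *For every $\eta>0$ there are $\alpha,\delta,\kappa>0$ such that the following holds for large $N$, $P\le\alpha N$ and each admissible $M$. With probability at least $1-e^{-\kappa N}$,*

$$\|M^\xi\|\le\|M\|+\eta,\qquad\|1_BM^\xi\|\le\eta\quad\text{for all }B\text{ with }\#B\le\delta N.$$

The coefficient of $\|M\|$ is one. A number of patterns proportional to $N$ therefore amplifies signals hardly more than a single pattern does.

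### 5.2 Bounds at all frequencies

**Proposition 4.** *Assume $\gamma\lambda>1$. For every $\eta\in(0,1)$ there are $\alpha,\delta,\kappa>0$ and $k_0\ge1$ such that, for $P\le\alpha N$, the following bounds hold with high probability, simultaneously for all $D\le e^{\kappa N}$ and $\operatorname{Re}s\ge-\sigma_0$:*

$$\|g^{1/2}K(s)g^{1/2}\|\le q_1+\eta,\tag{5}$$

$$\|1_BK(s)\|\le\eta\quad\text{if }\#B\le\delta N,\tag{6}$$

$$\|K(s)\|\le\eta\quad\text{if }|s|\ge k_0,\tag{7}$$

$$\int_{\mathbb R}\|K(ik)\|^2dk\le C/\varepsilon.\tag{8}$$

*Proof.* Let $U=\{\operatorname{Re}s\ge-\sigma_0,\ |s|\le e^{2\kappa N}\}$. Entrywise comparison with (3) gives $\|g^{1/2}S(s)g^{1/2}\|\le qe^{\sigma_0}$ on $U$.

Take an $N^{-2}$-net of $U$ with $O(N^4e^{4\kappa N})$ points. At each point, apply Lemma 3, conditionally on the positions, to $S(s)/e$ and to $g^{1/2}S(s)g^{1/2}/(e\gamma)$. Apply Lemma 1 at the points of large modulus. In both lemmas use a small multiple of $\eta$. For $\kappa$ small, a union bound covers the net.

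On the whole half-plane, $\|T(s)\|$ and $\|T'(s)\|$ are at most $eN$. The bounds therefore extend from the net to $U$:

$$\|g^{1/2}T(s)g^{1/2}\|\le qe^{\sigma_0}+\tfrac\eta2,\qquad\|1_BT(s)\|\le\tfrac\eta2,\qquad\|T(s)\|\le\tfrac\eta2\ \text{ if }|s|\ge k_0.$$

In particular $\|T(s)\|\le C$ on $U$. Since $\beta U\subset U$ and $|1+\varepsilon s|\ge1-\sigma_0$, we obtain (5) and (6) on $U$. If $D\ge1$, then $\beta=1$ and (7) follows. If $D<1$, then $\|K(s)\|\le C/|1+s|$, and (7) follows after enlarging $k_0$.

Outside $U$ we have $\varepsilon|s|\ge e^{\kappa N}$, so $\|K(s)\|\le2eN/(\varepsilon|s|)=o(1)$. This gives (5)–(7) there. The integral in (8) is at most $C/\varepsilon+CN^2\varepsilon^{-2}e^{-2\kappa N}\le2C/\varepsilon$. ∎

# III. Reactivation of stored states and its limit

We now return to the nonlinear equation. Sections 6 and 7 prove Theorem 1, and Section 8 proves Theorem 2.

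## 6 Stored states and their basins

We work on the event of Proposition 4. The constants $C$ below do not depend on $\eta$. We fix $\eta\le1/(2\gamma)$ so small that each expression $q_1+C\eta$ below is at most $q_2:=(1+q_1)/2$. This fixes $\delta,\kappa,k_0$. The load $\alpha_0$ is chosen last.

Write $|w|_g=|g^{-1/2}w|$, a norm equivalent to $|w|$. The function $f'$ is even, with $0<f'\le\gamma$ and $|f''|\le\gamma^2$. Hence, for real $a$ and $x$,

$$|f(a+x)-f(a)-g_ix|\le\begin{cases}\gamma^2\eta|x|&\text{if }|a-\bar v_i^\mu|+|x|\le\eta,\\ \gamma|x|&\text{always.}\end{cases}\tag{9}$$

### 6.1 Existence of the stored states

Let $R^\mu$ be the matrix $T$ with pattern $\mu$ removed. Then

$$\zeta^\mu:=Tf(\bar v^\mu)-\bar v^\mu=R^\mu f(\bar v^\mu).$$

Condition on the positions and on $\xi^\mu$, and use Lemma 2 with $p=\alpha N$. By Markov's inequality, $|\zeta^\mu|\le C\sqrt\alpha$ for all $\mu$, except with probability $Ne^{-\alpha N}$.

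Consider

$$\Psi(w)=f(\bar v^\mu+\zeta^\mu+Tw)-f(\bar v^\mu)$$

on the ball $|w|_g\le C_1\sqrt\alpha$. The set $B=\{i:|(Tw)_i|>\eta\}$ has at most $CC_1^2\alpha N/\eta^2$ elements. When this is at most $\delta N$, we may use (9) together with (5) and (6) at $s=0$. They give

$$|\Psi(w)|_g\le(q_1+C\eta)|w|_g+C\sqrt\alpha.$$

Take $C_1=C/(1-q_2)$, and then $\alpha_0$ small. The map $\Psi$ preserves the ball, so it has a fixed point $w$ by Brouwer's theorem. The vector $v^\mu=\bar v^\mu+\zeta^\mu+Tw$ is an equilibrium within $C\sqrt\alpha$ of $\bar v^\mu$. A wrong sign at cell $i$ requires $|v_i^\mu-\bar v_i^\mu|\ge v_-$. This proves (i).

### 6.2 Decay of perturbations

**Proposition 5.** *There is $\delta_1>0$, depending only on $\pi,h,\gamma$, such that the following holds on the events above, for $\alpha_0$ small and $D\le e^{\kappa N}$. If $J=0$ for $t\ge0$ and*

$$d^2:=|v(0)-v^\mu|^2+\int_{-1}^0|v(t)-v^\mu|^2dt\le\delta_1^2,$$

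*then $\int_0^\infty e^{2\sigma_0t}|v(t)-v^\mu|^2dt\le Cd^2$ and $v(t)\to v^\mu$.*

*Proof.* Put $z=v-v^\mu$ and $w=f(v)-f(v^\mu)$. For functions of time, use the norm

$$\|u\|_+^2=\int_{\mathbb R} e^{2\sigma_0t}|u(t)|_g^2\,dt.$$

Let $\mathcal K$ be the causal operator with transfer function $K$. It multiplies the Fourier transform of $e^{\sigma_0t}u$ by $K(-\sigma_0+ik)$. By Plancherel's theorem and (5), $\|\mathcal Ku\|_+\le C\|u\|_+$.

*The initial history.* Fix $t_1>0$. Let $w^-=w1_{[-1,0)}$, $w^+=w1_{[0,t_1]}$ and $W=\|w^+\|_+$. Solving (1) gives $z=\mathcal Kw^++y_0$ on $[0,t_1]$, where

$$y_0(t)=1_{t\ge0}\Big[\mathcal Kw^-(t)+\big(z(0)-\mathcal Kw^-(0)\big)e^{-t/\varepsilon}\Big].$$

By (8) and the Cauchy–Schwarz inequality, $|\mathcal Kw^-(0)|\le Cd/\sqrt\varepsilon$. Also $\int_0^\infty e^{2\sigma_0t-2t/\varepsilon}dt\le\varepsilon$. Thus $\|y_0\|_+\le Cd$.

*Fast and slow signals.* Write $\mathcal Kw^+=x+y$, where $e^{\sigma_0t}x$ is the part of $e^{\sigma_0t}\mathcal Kw^+$ with frequencies $|k|\le k_0$. Both $x$ and $y$ are real. By (5) and (7),

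$$\|gx\|_+\le(q_1+\eta)W,\qquad\|x\|_+\le CW,\qquad\|y\|_+\le C\eta W.$$

A scalar function $u$ with frequencies in $[-k_0,k_0]$ satisfies $\sup|u|^2\le k_0\int|u|^2$. Applying this to each cell gives

$$\frac1N\sum_i\sup_{t\ge0}|x_i(t)|^2\le Ck_0W^2.$$

Consequently the set

$$B=\Big\{i:\ |v_i^\mu-\bar v_i^\mu|+\sup_{t\ge0}|x_i(t)|>\eta\Big\}$$

has at most $C(\alpha+k_0W^2)N/\eta^2$ elements. For $\alpha_0$ small, there is a constant $W_0>0$ such that $W\le W_0$ implies $\#B\le\delta N$.

The set $B$ does not depend on time, so $1_B$ commutes with the Fourier transform. If $W\le W_0$, (6) therefore gives $\|1_Bx\|_+\le C\eta W$.

*Closing the estimate.* On $[0,t_1]$ we have $w=f(v^\mu+x+y+y_0)-f(v^\mu)$. By (9), in each coordinate,

$$|w_i-g_ix_i|\le\gamma^2\eta|x_i|+\gamma1_B(i)|x_i|+\gamma|y_i|+\gamma|y_{0,i}|.$$

So $W\le W_0$ implies $W\le(q_1+C\eta)W+Cd$, and hence $W\le C_2d$ with $C_2=C/(1-q_2)$.

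Take $\delta_1=W_0/(2C_2)$. The quantity $W$ is continuous in $t_1$ and starts at zero, so it never reaches $W_0$. Thus $W\le C_2d$ for all $t_1$, and $\|z1_{t\ge0}\|_+\le Cd$. Since $\dot z$ is bounded on $t>0$, it follows that $z(t)\to0$. ∎

Part (ii) follows with $\delta_0=\delta_1/3$, because $d\le\sqrt2(\delta_0+C\sqrt\alpha)\le\delta_1$ for $\alpha_0$ small.

## 7 Reactivation from a part of the state

We prove (iii) by comparison with the network that stores only $\xi^\mu$.

### 7.1 Activation with one pattern

Let $u$ solve (1) with $S$ in place of $T$, with source $J_01_{A_\mu}1_{[0,4]}$, starting from rest. We claim that $\max_i|u_i(t)-\bar v_i|\to0$, uniformly in large $N$, in $D$ and in $A_\mu$.

This system preserves order, and $0\le u_i\le1+J_0$. Since $\varepsilon\le1$, the cells of $A_\mu$ satisfy $u_j\ge J_0/2$ on $[1,4]$. Every cell then receives an input of at least $h_-\rho f(J_0/2)/2$ on $[2,4]$. On $[3,4]$ we obtain

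$$\theta_0\bar v\le u\le\Theta_0\bar v,\qquad\theta_0=h_-\rho f(J_0/2)/4,\qquad\Theta_0=(1+J_0)/v_-.$$

Define $\psi(\theta)=\min_{v_-\le v\le1}f(\theta v)/f(v)$. This function is continuous, and $\theta<\psi(\theta)<1$ for $0<\theta<1$.

Suppose that $u\ge\theta\bar v$ on $[t-1,t]$, with $t\ge4$. The inequality persists, because $Sf(\theta\bar v)\ge\psi(\theta)\bar v\ge\theta\bar v$. The input is then at least $\psi(\theta)\bar v$ after time $t$. After time $t+1$ we therefore have $u\ge\frac12(\theta+\psi(\theta))\bar v$.

The iterates of $\theta\mapsto\frac12(\theta+\psi(\theta))$ increase to $1$. The upper bound decreases to $1$ in the same way, since $\max_{v_-\le v\le1}f(\Theta v)/f(v)<\Theta$ for $\Theta>1$. This proves the claim.

Choose $t_2\ge4$, independent of $N$, $D$ and $\alpha$, such that $|u(t)-\bar v|\le\delta_1/4$ for $t\ge t_2$.

### 7.2 Contribution of the other patterns

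Put $u^\mu=(\xi_i^\mu u_i)_i$ and $z=v-u^\mu$. Then

$$z=\mathcal K\big[f(v)-f(u^\mu)\big]+\mathcal K^\mu f(u^\mu),$$

where $\mathcal K^\mu$ is defined like $\mathcal K$, with $R^\mu$ in place of $T$.

Use the norm $\|z\|_-^2=\int_0^\infty e^{-2k_0t}|z|^2dt$, which is finite for bounded functions. On the line $\operatorname{Re}s=k_0$, (7) gives $\gamma\|K(s)\|\le\frac12$. Hence

$$\|z\|_-\le2\|\mathcal K^\mu f(u^\mu)\|_-.$$

The function $u^\mu$ depends only on the positions and on $\xi^\mu$. Condition on these, and apply Lemma 2 with $p=\alpha N$ at each frequency. Plancherel's theorem and Minkowski's inequality in $L^{p/2}$ give

$$\big(\mathbb E\|\mathcal K^\mu f(u^\mu)\|_-^p\big)^{1/p}\le C_0\sqrt\alpha\,\|f(u^\mu)\|_-\le C_0\sqrt\alpha.$$

Except with probability $Ne^{-\alpha N}$, we obtain for every $\mu$

$$\int_0^{t_2+2}|z(t)|^2dt\le C\alpha\,e^{2k_0(t_2+2)}.$$

The same bound holds for $|z(t_*)|^2$ at some $t_*\in[t_2+1,t_2+2]$. For $\alpha$ small in terms of $t_2$, the hypothesis of Proposition 5 holds with $t_*$ as the origin of time. This completes the proof of Theorem 1. ∎

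*Remark.* The proof used only two properties of the travel times: they lie in $[0,1]$, and the alternating sum $\Delta$ has a density. Theorem 1 therefore holds for any measurable travel-time function of the two positions with these properties, whether or not it is symmetric.

## 8 Constructive interferences and instability

### 8.1 Resonant groups of cells

Let $P=\lfloor\alpha N\rfloor$. For a constant $\Lambda$, put $m=\lceil\Lambda N/\sqrt P\rceil$ and fix $\lfloor N/m\rfloor$ disjoint blocks of $m$ indices. For a block $A$, let $T_A^+(s)$ have entries $|T_{ij}|e^{-sr_{ij}}$ on $A\times A$, and zero elsewhere. Appendix 2 proves the following.

**Lemma 6.** *Given $\Lambda>0$, there is $\sigma_1>1$ with the following property. For every $\eta>0$ and every $\alpha$ small enough in terms of $\eta$, there is $C'>0$ such that, with $Q=e^{C'N}$ and with high probability, at least half of the blocks satisfy:*

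*(a) $\|T_A^+(0)\|_F\le2\Lambda$, $\ \sum_{i,j\in A}|T_{ij}|\ge h_-m\Lambda/2$, and $\|T_A^+(\sigma_1)\|_F\le1/(4\gamma)$.*

*(b) For some $k\in[Q,2Q]$, we have $\|T(s+ik)-T_A^+(s)\|\le\eta$ whenever $\operatorname{Re}s\ge0$ and $|s|\le\sigma_1+1$.*

Near the frequency $k$, the network thus acts like one purely excitatory block.

### 8.2 Proof of Theorem 2

For small $\alpha$, Lemma 3 gives $\|T\|\le2$ with high probability. Every equilibrium then has $|v|\le2$. Set

$$\chi=h_-^2/128,\qquad g_0=f'(4/\sqrt\chi),\qquad\Lambda=8e/(g_0h_-).$$

Fix an equilibrium $v$, and let $G=\operatorname{diag}(f'(v_i))$. At most $\chi N/4$ cells have $G_i<g_0$. At most $N/(4m)$ blocks contain more than $\chi m$ such cells. So some block $A$ satisfies Lemma 6 and contains at most $\chi m$ of them.

Let $M_0(s)=G^{1/2}T_A^+(s)G^{1/2}$. For real $s$ this matrix is real and symmetric. By (a) and the Cauchy–Schwarz inequality, its largest eigenvalue at $s=1$ is at least

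$$\frac1m\sum_{i,j}M_0(1)_{ij}\ge\frac{g_0}{em}\Big(\frac{h_-m\Lambda}2-\sqrt{2\chi}\,m\cdot2\Lambda\Big)=2.$$

At $s=\sigma_1$ it is at most $\frac14$. Hence $F(s)=\det(1-M_0(s))$ vanishes at some $\sigma\in(1,\sigma_1)$.

We show that this zero survives perturbation. If $M$ has trace zero, the singular values $d_a$ of $1-M$ satisfy $\sum d_a^2=N+\|M\|_F^2$. Apply $d_a^2\le e^{d_a^2-1}$ to all of them, and then to all but the smallest. This gives Carleman's inequalities

$$|\det(1-M)|\le e^{\|M\|_F^2/2},\qquad|\det(1-M)|\,\|(1-M)^{-1}\|\le e^{(1+\|M\|_F^2)/2},\tag{10}$$

the second when the inverse exists.

Thus $|F|\le e^{2\gamma^2\Lambda^2}$ on $\operatorname{Re}s>0$. Also $F(\sigma_1)\ge e^{-1/16}$, by applying $\log(1-x)\ge-x-x^2$ to the eigenvalues of $M_0(\sigma_1)$. By Montel's theorem, the holomorphic functions with these two bounds form a compact family, and none of them is identically zero.

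It follows that $|F|\ge1/C$ on some circle with centre $\sigma$ and radius at most $\frac12$. Indeed, a limit of counterexamples would have a zero on every small circle about some point. By (10), $\|(1-M_0)^{-1}\|\le C_3$ on this circle, where $C_3$ depends only on $\pi,h,\gamma$.

Let $D\ge Q^2$ and $M(s)=G^{1/2}K(s+ik)G^{1/2}$. On the circle, $\varepsilon|s+ik|\le3/Q$. So (b) gives $\|M-M_0\|\le\gamma\eta+o(1)$ there. Choose $\eta=1/(2\gamma C_3)$, which fixes $\alpha_1$. Then $1-M_0-t(M-M_0)$ is invertible on the circle for $0\le t\le1$.

By the argument principle, $\det(1-M(s))$ has a zero inside the circle. Hence $\det(1-K(s)G)$ has a zero of positive real part. This is the characteristic function of (1) linearized at $v$, so Theorem 2 holds with $C_\alpha=2C'$. ∎

## 9 Conclusion

For graded cells and independent random patterns, the reactivation mechanism proposed in [1] works for a number of states proportional to the number of cells. This holds for delays up to an exponential in $N$, and fails beyond a larger exponential. Our bound on the load is small and not optimized. Its best value remains open, as do the one-dimensional case and recall while the connectivities keep changing.

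## Appendix 1. Estimates for Hebbian matrices

We use three standard facts. Here $\epsilon$ is a vector of independent uniform signs and $H$ is a fixed complex matrix.

- **Hanson–Wright** [12, Theorem 1.1]:
$$\mathbb P(|\epsilon^tH\epsilon-\operatorname{tr}H|>t)\le4\exp\big(-c_0\min(t^2/\|H\|_F^2,\ t/\|H\|)\big).$$
- **Concentration** [12, Theorem 2.1]:
$$\mathbb P(|H\epsilon|_2>\|H\|_F+t)\le2\exp(-c_0t^2/\|H\|^2).$$
In particular the $L^p$ norm of $|H\epsilon|_2$ is at most $\|H\|_F+C\sqrt p\,\|H\|$.
- **Nets:** the unit ball or sphere of a norm on $\mathbb R^d$ has a $t$-net, in that norm, with at most $(1+2/t)^d$ points.

In this appendix the constants $C$ are absolute.

### 1.1 Proof of Lemma 2

The vector $M^\xi x$ is a sum over $i\ne j$ of functions of $(\xi_i,\xi_j)$. By decoupling [13, Theorem 3.1.1], its $L^p$ norm is at most an absolute constant times that of the sum in which $\xi_j$ is replaced by an independent copy $\xi_j'$. The decoupled vector has coordinates $\xi_i\cdot b_i$, where $b_i=\sum_jM_{ij}x_j\xi_j'$.

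Given $\xi'$, the linear map $\xi\mapsto(\xi_i\cdot b_i)_i$ has norm $\max_i|b_i|_2$. Its Frobenius norm is at most $\sqrt N$ times this. The conditional $L^p$ norm is therefore at most $C\sqrt N\max_i|b_i|_2$.

The map $\xi'\mapsto b_i$ has norm at most $|x|_2/N$ and Frobenius norm at most $\sqrt P|x|_2/N$. So $|b_i|_2$ has $L^p$ norm at most $C\sqrt p\,|x|_2/N$. The maximum over $i$ costs a factor $N^{1/p}\le e$. ∎

### 1.2 Proof of Lemma 3

We may assume $\eta\le\frac12$, and it suffices to obtain errors $C\eta$.

*Small sets.* Take $p=(\eta/(eC_0))^2N$ and $\alpha\le p/N$. By Lemma 2, each unit vector $x$ satisfies $\mathbb P(|M^\xi x|_2>\eta)\le e^{-p}$.

Take a $\frac12$-net of the unit sphere of $\mathbb C^B$ for every set $B$ of size $\lfloor\delta N\rfloor$. Together these nets have at most $(25e/\delta)^{\delta N}$ points, which is at most $e^{p/2}$ for small $\delta$. Hence $\|M^\xi1_B\|\le2\eta$ for all $\#B\le\delta N$, except with probability $e^{-p/2}$. Transposition gives the same bound for $1_BM^\xi$.

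*Reduction to flat vectors.* Let

$$\mathcal F=\{x:\ |x|_2\le1,\ \max_i|x_i|\le(\delta N)^{-1/2}\}.$$

A unit vector is the sum of an element of $\mathcal F$ and a vector of norm at most one with at most $\delta N$ nonzero entries. Therefore

$$\|M^\xi\|\le\sup_{x,y\in\mathcal F}|x^*M^\xi y|+4\eta.$$

Fix a small $\theta>0$. Write $M=M_1+M_2$, where $M_1=\sum_{a\le r}d_ax_ay_a^*$ is the part of the singular value decomposition with $d_a>\theta$. Since $\|M\|_F\le1$, we have $r\le\theta^{-2}$. Rows and columns of $M$ have squared norm at most $1/N$, so

$$\sum_{a\le r}|x_a(i)|^2\le\frac1{\theta^2N},\qquad\sum_{a\le r}|y_a(i)|^2\le\frac1{\theta^2N}.\tag{11}$$

In particular $|(M_2)_{ii}|=|(M_1)_{ii}|\le1/(\theta^2N)$.

*Small singular values.* For $x,y\in\mathcal F$ we have $x^*M_2^\xi y=\sum_\mu(\xi^\mu)^tH\xi^\mu$, with $H_{ij}=\bar x_i(M_2)_{ij}y_j$. Here

$$\|H\|\le\frac\theta{\delta N},\qquad\|H\|_F\le\frac1{\delta N},\qquad P|\operatorname{tr}H|\le\frac\alpha{\theta^2}.$$

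Suppose $\alpha\le\eta\theta^2$. The Hanson–Wright inequality, applied to $P$ diagonal copies of $H$, gives

$$\mathbb P(|x^*M_2^\xi y|>2\eta)\le4\exp\big(-c_0N\min(\eta^2\delta^2/\alpha,\ \eta\delta/\theta)\big).$$

Choose $\theta$, and then $\alpha$, to make this at most $e^{-10N}$. The set $\mathcal F$ is the unit ball of a norm, and has a $\frac14$-net in that norm with at most $9^{2N}$ points. A union bound over pairs gives $\sup_{x,y\in\mathcal F}|x^*M_2^\xi y|\le4\eta$, except with probability $e^{-N}$.

*Large singular values.* We have $M_1^\xi=X\Gamma Y^*$. The matrix $X$ has the $rP$ columns $(\xi_i^\mu x_a(i))_i$, and $Y$ is built likewise from the $y_a$. The matrix $\Gamma$ is diagonal, with entries $d_a\le\|M\|$.

For a unit vector $z\in\mathbb C^{rP}$, we have $(Xz)_i=\xi_i\cdot b_i$ with $b_i^\mu=\sum_az_{a\mu}x_a(i)$. Orthonormality gives $\sum_i|b_i|_2^2=1$, and (11) gives $|b_i|_2^2\le1/(\theta^2N)$. By concentration,

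$$\mathbb P(|Xz|_2>1+\eta)\le2e^{-c_0\eta^2\theta^2N}.$$

An $\eta$-net of these unit vectors has at most $(3/\eta)^{2rP}$ points. For $\alpha$ small, both $\|X\|$ and $\|Y\|$ are thus at most $(1+\eta)/(1-\eta)$, except with exponentially small probability. So $\|M_1^\xi\|\le\|M\|+C\eta$. Adding the estimates proves the lemma. ∎

## Appendix 2. Construction of a resonant frequency

By Markov's inequality, it suffices to show that a given block $A$ satisfies Lemma 6 with high probability.

### 2.1 Size of the connectivities

For $i\ne j$, the variable $X=\xi_i\cdot\xi_j$ has $\mathbb EX^2=P$ and $\mathbb EX^4\le3P^2$. Hölder's inequality gives $\mathbb E|X|\ge\sqrt{P/3}$. Hence, for $\sigma\ge0$,

$$\mathbb E\|T_A^+(\sigma)\|_F^2\le(\Lambda^2+o(1))\,\mathbb Ee^{-2\sigma r_{12}},\qquad\mathbb E\sum_{i,j\in A}|T_{ij}|\ge\frac{h_-(m-1)\Lambda}{\sqrt3}.$$

In both sums, terms belonging to disjoint pairs are independent. The relative variances are therefore $O(1/m)$. Choose $\sigma_1>1$ with $\Lambda^2\mathbb Ee^{-2\sigma_1r_{12}}<1/(32\gamma^2)$. Chebyshev's inequality gives (a).

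### 2.2 Absence of near relations between distances

There is $\nu>0$ such that $\mathbb P(|\Delta|\le t)\le Ct^{4\nu}$. To see this, multiply the eight expressions $r_{12}\pm r_{32}\pm r_{34}\pm r_{14}$. The product is a polynomial in the coordinates, of modulus at most $4^7|\Delta|$. It is not identically zero, by the gradient argument of Lemma 1. For a fixed nonzero polynomial, the subset of a ball where its modulus is at most $t$ has volume bounded by a constant times a positive power of $t$ [14]. The claim follows because $\pi$ has a bounded density.

Let $\omega=\sum_{i<j}l_{ij}r_{ij}$ be an integer combination of distances in $A$, with $l_{12}\ne0$, say. Condition on all positions except $Z_1,Z_2$, and let $I(Z_1,Z_2)$ be the indicator of $|\omega|\le t$. With independent copies $Z_1',Z_2'$, two applications of the Cauchy–Schwarz inequality give

$$(\mathbb EI)^4\le\mathbb E\big[I(Z_1,Z_2)I(Z_1',Z_2)I(Z_1',Z_2')I(Z_1,Z_2')\big]\le\mathbb P(|\Delta|\le4t).$$

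The last step holds because the alternating sum of the four values of $\omega$ is $l_{12}$ times a copy of $\Delta$. This rectangle argument is familiar from the work of Carbery, Christ and Wright. It gives $\mathbb P(|\omega|\le t)\le Ct^\nu$.

Fix an integer $L\ge12\Lambda^2/\eta^2$. The block has $E=\binom m2\le\Lambda^2N/\alpha$ pairs for large $N$. Choose $C'$ so that $Q=e^{C'N}$ satisfies

$$(2L+1)^EQ^{-\nu/2}\to0,\qquad L^EQ^{-1/2}\to0.$$

With high probability, every nontrivial combination with $|l_{ij}|\le L$ then has $|\omega|\ge Q^{-1/2}$.

### 2.3 Alignment of the phases

Write $T_{ij}=|T_{ij}|e^{i\vartheta_{ij}}$ and $x_{ij}=kr_{ij}-\vartheta_{ij}$. Consider the product of Fejér kernels

$$\Phi(k)=\prod_{i<j\text{ in }A}\ \sum_{|l|<L}\Big(1-\frac{|l|}L\Big)e^{ilx_{ij}}\ge0.$$

As trigonometric polynomials in the $x_{ij}$, the functions $\Phi$ and $\Phi\,|e^{-ix_{ij}}-1|^2$ have constant terms $1$ and $2/L$. The absolute values of their coefficients sum to at most $4L^E$. Every nonconstant exponential that appears has an average over $k\in[Q,2Q]$ of modulus at most $2Q^{-1/2}$.

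The two averages are therefore $1+o(1)$ and $2/L+o(1)$, uniformly in the pair. Hence some $k\in[Q,2Q]$ satisfies

$$\sum_{i,j\in A}T_{ij}^2\,|e^{-ix_{ij}}-1|^2\le\frac3L(2\Lambda)^2\le\eta^2.$$

Take the least $k$ for which the left side is at most $\eta^2$, and set $k=Q$ if there is none. This frequency depends only on the positions and pattern entries of the cells in $A$. With high probability, the $A\times A$ part of $T(s+ik)$ is within $\eta$ of $T_A^+(s)$ for all $\operatorname{Re}s\ge0$.

### 2.4 The rest of the network

Fix $s$ with $\operatorname{Re}s\ge0$ and $|s|\le\sigma_1+1$. The data of the cells outside $A$ are independent of $k$. Lemmas 1 and 3, applied to these cells, bound the $A^c\times A^c$ part of $T(s+ik)$ by $2\eta$, except with exponentially small probability.

Let $\Xi_A$ be the $m\times P$ matrix of pattern entries on $A$. Since $m\le P$, concentration and a net give $\|\Xi_A\|\le C\sqrt P$ with high probability. Condition on such a $\Xi_A$ and on all positions. For Euclidean unit vectors $x$ on $A^c$ and $y$ on $A$,

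$$x^*T(s+ik)y=\sum_{i\notin A}\bar x_i\,\xi_i\cdot b_i,\qquad|b_i|_2\le\|\Xi_A\|/N,$$

where the vectors $b_i$ are fixed. By Hoeffding's inequality, the modulus exceeds $\eta$ with probability at most $4e^{-c_0\eta^2N/\alpha}$. For small $\alpha$, a union bound over $\frac14$-nets bounds the $A^c\times A$ part by $2\eta$, except with exponentially small probability. The remaining part is its transpose.

As in Proposition 4, an $N^{-2}$-net extends these bounds to all the stated $s$. The total error is at most $8\eta$. Replacing $\eta$ by $\eta/8$ proves (b). ∎
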